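\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\mT{\mathbb{T}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\bD{\mathbf{D}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\rT{\mathrm{T}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}
\def\fa{\mathfrak{a}}
\def\fb{\mathfrak{b}}
\def\fl{\mathfrak{l}}
\def\ups{\upsilon}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\title{Risk-Neutral Growth Rates of Quadratic-Exponential Costs for a Class of Unital Quantum Stochastic Systems with Noncommuting Noise}
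\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study infinite-horizon risk-sensitive costs for finite-level open quantum systems governed by quasilinear Hudson--Parthasarathy equations with vacuum input. The dynamics are assumed to be unital, and the coupling operators are assumed to generate the special unitary Lie algebra. If the driving noises commute, the growth rate of the quadratic-exponential functional is a Feynman--Kac eigenvalue, and every nonconstant cost carries a risk premium. We prove that noncommutativity of the noises, however weak, removes this premium completely, provided that the system operators attached to the noncommuting noises commute with each other and normalise the span of the coupling operators. The proviso holds automatically for full-rank coupling with one noncommuting pair of noises. The rate is then exactly risk-neutral for every quadratic cost and every real risk parameter. The time-averaged cost concentrates faster than exponentially, although the variance of a nonconstant integrated cost grows linearly. Without the proviso, we prove the robustness counterpart: perturbations of the noise with finite relative entropy rate can change a long-run average cost if and only if the noises commute.
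\end{abstract}

\section{Introduction}

Risk-sensitive control \cite{J73} measures performance by the exponential moment of an integrated cost. For an irreducible finite Markov chain, this moment grows at a rate given by a Perron eigenvalue. Its expansion in the risk parameter $\theta$ consists of the risk-neutral term, which is $\theta$ times the mean cost, and a premium $\frac12\sigma^2\theta^2+O(\theta^3)$, where $\sigma^2$ is the variance rate. By duality, the premium determines how much the average cost can be raised by a disturbance with a given relative entropy rate \cite{PJD}.

For open quantum systems, one counterpart of this criterion uses time-ordered exponentials \cite{J04}. Another is the quadratic-exponential functional (QEF) \cite{VPJ1}, the mean of the ordinary exponential of the integrated cost operator. The QEF governs the tails of the spectral distribution of that operator, and its growth rate has been computed for linear quantum systems \cite{VPJ2}. For finite-level systems, which obey quasilinear quantum stochastic differential equations (QSDEs) \cite{EMPUJ}, Vladimirov and Petersen \cite{VP} obtained recurrences for the time-ordered multi-point moments and left QEFs and their rates as a direction for further research. The difficulty is that powers of the integrated cost contain the system variables in every time order.

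In this work, we find the QEF rate, for all real $\theta$, for a class of such systems. We assume that the maximally mixed state is invariant (unitality) and that the coupling operators generate $su(d)$, where $d$ is the number of levels. Let $Q_T$ be the centred cost integrated over $[0,T]$, and let $\Phi=M^\rT JM$ be the commutator matrix of the noises which drive the system, in the notation of \cite{VP}. If $\Phi=0$, the premium is positive for nonconstant costs and $\theta\ne0$ (Theorem~\ref{th:class}). The main result (Theorem~\ref{th:main}) is that if $\Phi\ne0$ and the commutativity condition (\ref{C3}) below holds, then
\begin{equation}
\label{intro}
 \lim_{T\to\infty}\frac1T\ln\bE\re^{\theta Q_T}=0\quad(\theta\in\mR),
 \qquad
 \lim_{T\to\infty}\frac1T\ln\bP(|Q_T|\ge\delta T)=-\infty\quad(\delta>0).
\end{equation}
The variance rate of a nonconstant cost remains positive, so it does not give the curvature of the QEF rate. Condition (\ref{C3}) is automatic if $M$ has full column rank and $\rank\Phi=2$. For arbitrary $\Phi\neq0$, we show that no perturbation of the noise with finite relative entropy rate changes the long-run average cost (Theorem~\ref{th:robust}). We do not know whether (\ref{intro}) holds without (\ref{C3}), and nonunital systems are not treated.

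The proof is by contradiction. A persistent deviation of the cost forces an average over the past noise to agree with an average over the future noise. This produces a tracial state and a nonzero classical random vector. The commutation relations of the noise confine the vector to a thin algebraic set, whereas an entropy bound, applied in both time directions, shows that its law is almost invariant under small rotations.

Large deviations of measured outputs and of quantum trajectories \cite{HG,CGJ} concern commuting variables and are a different problem. The large deviation theorem of \cite{O} for spin chains requires finite-range observables, whereas our system variables depend on the whole past of the noise. Semigroups which can be driven by classical noise were characterised in \cite{KM}. The unitary processes used below are Gaussian processes on free quantum groups in the sense discussed in \cite{FFS}, although that theory is not needed here. Two of our arguments have antecedents. The two-sided entropy estimate adapts F\"ollmer's approach to time reversal of diffusions \cite{F}, and the confinement step resembles the exclusion between order and disorder parameters in spin chains \cite{L}.

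The paper has the following structure. Section~\ref{sec:sys} describes the systems and the assumptions. Section~\ref{sec:cost} introduces the costs and treats commuting noise. Section~\ref{sec:ent} derives short-time estimates from entropy bounds. Section~\ref{sec:avg} shows that these estimates exclude persistent deviations. Section~\ref{sec:main} obtains the main results, Section~\ref{sec:ex} gives a three-level example, and Section~\ref{sec:conc} concludes.

\section{Unital quasilinear dynamics and the driving noise}
\label{sec:sys}

Let $d\ge2$ and $n:=d^2-1$. The system variables $X=(X_j)_{1\le j\le n}$ are initially traceless Hermitian matrices on $\mC^d$ with $\Tr(X_jX_k)=d\delta_{jk}$. The real antisymmetric matrices $B(v)$, defined by
\[
 i[v^\rT X,X]=B(v)X,\qquad v\in\mR^n,
\]
form the Lie algebra of a compact connected group $G\subset SO(n)$, the adjoint group of $SU(d)$. The map $B$ is injective, $gB(v)g^\rT=B(gv)$ for $g\in G$, and $G$ acts irreducibly on $\mR^n$. The transpose acts on matrices of operators as on scalar matrices, and $\dagger$ denotes the operator adjoint.

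The input is a vector $W$ of an even number $m$ of self-adjoint quantum Wiener processes \cite{HP,P}, with
\[
 \rd W\rd W^\rT=(I+iJ)\rd t,\qquad
 J:=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix}.
\]
We take the Fock space over the whole time axis. The expectation $\bE$ refers to the product of an arbitrary initial system state and the vacuum state $\ups$. The Hamiltonian $H$ is an arbitrary real linear combination of the system variables, and the coupling operators are the entries of $MX$, where $M\in\mR^{m\times n}$. (A constant term in the coupling affects $X$ only as a change of $H$.) Put
\[
 V:=M^\rT W,\qquad \Sigma:=M^\rT M,\qquad \Phi:=M^\rT JM,\qquad
 \fl:=\im\Sigma,\qquad \fa:=\im\Phi\subset\fl .
\]
By \cite[Section~3]{VP}, the system variables satisfy the QSDE
\begin{equation}
\label{dX}
 \rd X=(AX+b)\rd t+B(\rd V)X.
\end{equation}
Here $AX+b=\cG(X)$, where
\begin{equation}
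\label{gen}
 \cG(\xi)=i[H,\xi]-\frac12\sum_{j,k}\Sigma_{jk}[X_j,[X_k,\xi]]
 +i\sum_{j,k}\Phi_{jk}\Big(X_j\xi X_k-\frac12(X_jX_k\xi+\xi X_jX_k)\Big).
\end{equation}
The system therefore feels only the noise $V$, whose entries commute if and only if $\Phi=0$. We use the following conditions:
\begin{gather}
\label{C1} X^\rT\Phi X=0;\tag{C1}\\
\label{C2} \text{the matrices $B(v)$, $v\in\fl$, generate the Lie algebra of $G$;}\tag{C2}\\
\label{C3} B(\fa)\fa=\{0\}\quad\text{and}\quad B(\fa)\fl\subset\fl.\tag{C3}
\end{gather}
Since $\Tr\cG(\xi)=-2i\Tr(X^\rT\Phi X\xi)$, condition (\ref{C1}) is equivalent to $b=0$, that is, to unitality. Condition (\ref{C2}) says that the coupling operators generate $su(d)$; for $d=2$, it is the condition $\rank M\ge2$ of \cite{VP}. \emph{Conditions (\ref{C1}) and (\ref{C2}) are assumed throughout.}

Condition (\ref{C3}) is imposed only where indicated. It says that the operators $a^\rT X$, $a\in\fa$, commute with each other and normalise the span of the coupling operators. It follows from (\ref{C1}) when
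\begin{equation}
\label{ranks}
 \rank M=n,\qquad \rank\Phi=2.
\end{equation}
Indeed, then $\fl=\mR^n$ and $\Phi=a_1a_2^\rT-a_2a_1^\rT$ for a basis $a_1,a_2$ of $\fa$, so that $X^\rT\Phi X=[a_1^\rT X,a_2^\rT X]$.

Choose a basis $c_1,\ldots,c_r$ of $\fl$ such that $\Sigma=\sum_kc_kc_k^\rT$ and $c_{r_0+1},\ldots,c_r$ span $\fa$. Writing $V=\sum_kc_kw_k$, we have
\[
 \rd w_j\rd w_k=(\delta_{jk}+i\varphi_{jk})\rd t .
\]
The real antisymmetric matrix $(\varphi_{jk})$ vanishes outside the block $j,k>r_0$, and this block is nonsingular. Thus $w_1,\ldots,w_{r_0}$ are classical Wiener processes which commute with all of $V$.

By an \emph{exponential} we mean a finite matrix $U_{t,s}$ of field operators, $t\ge s$, which solves
\begin{equation}
\label{exp}
 \rd_tU_{t,s}=\Big(\sum_{k=1}^rC_k\rd w_k+\Big(C_0+\frac12\sum_{k=1}^rC_k^2\Big)\rd t\Big)U_{t,s},
 \qquad U_{s,s}=I,
\end{equation}
where $C_0,\ldots,C_r$ are constant skew-Hermitian matrices with $\sum_{j,k}\varphi_{jk}C_jC_k=0$. Exponentials are unitary by the Hudson--Parthasarathy criterion, and $U_{t,s}=U_{t,t'}U_{t',s}$ for $s\le t'\le t$. By the quantum Ito formula, their class is closed under direct sums, entrywise adjoints and Kronecker products. We abbreviate $U_{t,0}$ to $U_t$, and similarly for other two-time families.

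Under (\ref{C1}), the first and last terms of (\ref{gen}) are skew-adjoint for the Frobenius inner product, and $\sum_{j,k}\varphi_{jk}B(c_j)B(c_k)=0$. Hence the fundamental solution $E_{t,s}$ of (\ref{dX}), introduced in \cite{VP}, is an exponential with $C_k=B(c_k)$. Its coefficient matrices are real, so its entries are self-adjoint, and
\begin{equation}
\label{orth}
 X(t)=E_{t,s}X(s),\qquad E_{t,s}^\rT E_{t,s}=E_{t,s}E_{t,s}^\rT=I .
\end{equation}
Also, $A+A^\rT=\sum_kB(c_k)^2\prec0$ by (\ref{C2}), so that $A$ is Hurwitz.

For a time interval $I$, let $\cN_I$ be the von Neumann algebra generated by the entries of all exponentials $U_{t,s}$ with $[s,t]\subset I$. This is the algebra of the driving noise; the scalar exponentials are, up to phases, the Weyl operators of the increments of $V$. We write $\cN$, $\cN_{\le s}$ and $\cN_{\ge s}$ for the whole axis and the half-axes. The algebra of a union of adjacent intervals is the tensor product of their algebras, and $\ups$ is a product state. The time shift of $\cN$ is denoted by $\alpha_t$.

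\section{Cost functionals and the case of commuting noise}
\label{sec:cost}

For a real symmetric matrix $R$, we have $X^\rT RX=\Tr R+u^\rT X$ with some $u\in\mR^n$, and $\Tr R$ is the invariant mean. The constant contributes the risk-neutral term $\theta\Tr R$ to the QEF rate. We therefore fix an arbitrary $u\in\mR^n$ and consider the centred cost
\[
 Q_T:=\int_0^Tu^\rT X(t)\rd t=q_T^\rT X(0),\qquad q_T:=\int_0^TE_t^\rT u\,\rd t .
\]
Its spectral distribution in the system-field state is denoted by $\bP$. Since $X_j^2\le d$,
\begin{equation}
\label{Qq}
 Q_T^2\le nd\,q_T^\rT q_T\le nd|u|^2T^2 .
\end{equation}
For $t\ge s$, we have $\bE(X(t)X(s)^\rT)=\re^{(t-s)A}\bE(X(s)X(s)^\rT)$, and the last factor tends to $I$ as $s\to\infty$. Therefore $\bE Q_T$ is bounded and
\begin{equation}
\label{var}
 \lim_{T\to\infty}\frac1T\bE Q_T^2=\sigma^2:=-2u^\rT A^{-1}u,
\end{equation}
which is positive for $u\ne0$.

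Let $\bD$ be the Araki relative entropy. The worst-case deviation of the average cost under an entropy rate $K$ is
\begin{equation}
\label{worst}
 \mathcal E_T(K):=\frac1T\sup_\omega|\omega(Q_T)| .
\end{equation}
The supremum is over the normal states $\omega$ of $\mC^{d\times d}\otimes\cN_{[0,T]}$ whose restriction to $\cN_{[0,T]}$ satisfies $\bD(\omega\|\ups)\le KT$. Arbitrary correlations between the initial system and the noise are allowed.

\begin{theorem}
\label{th:class}
Suppose (\ref{C2}) holds, $\Phi=0$ and $u\ne0$. Let $\mathcal L$ be the generator of the diffusion on the projective space of $\mC^d$ induced by the Stratonovich equation $\rd\psi=-i(H(0)\rd t+X(0)^\rT{\circ}\,\rd V)\psi$ for unit vectors. Let $\Lambda(\theta)$ be the principal eigenvalue of $\mathcal L+\theta\langle\psi,u^\rT X(0)\psi\rangle$. Then
\begin{equation}
\label{FK}
 \lim_{T\to\infty}\frac1T\ln\bE\re^{\theta Q_T}=\Lambda(\theta),\qquad\theta\in\mR .
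\end{equation}
Moreover, $\Lambda(\theta)=\frac{\sigma^2\theta^2}{2(d+1)}+O(\theta^3)$, $\Lambda(\theta)>0$ for $\theta\ne0$, and $\liminf_{T\to\infty}\mathcal E_T(K)>0$ for every $K>0$.
\end{theorem}

\begin{proof}
Here $V$ is a classical Wiener process and $Q_T$ is a random Hermitian matrix, with $\langle\psi_0,Q_T\psi_0\rangle=\int_0^T\langle\psi_t,u^\rT X(0)\psi_t\rangle\rd t$. By (\ref{C2}), the noise vector fields are bracket generating, so the diffusion has a continuous positive transition density \cite{H,B}. The Krein--Rutman theorem and analytic perturbation theory show that $\Lambda(\theta)$ is a simple eigenvalue, is analytic in $\theta$, and has a continuous positive eigenfunction. Hence $\re^{-T\Lambda(\theta)}\bE\re^{\theta\langle\psi,Q_T\psi\rangle}$ lies between two positive constants, uniformly in $\psi$ and $T$.

Jensen's inequality $\langle\psi,\re^{\theta Q_T}\psi\rangle\ge\re^{\theta\langle\psi,Q_T\psi\rangle}$ gives the lower bound in (\ref{FK}). For the upper bound, note that $\theta\langle\psi,Q_T\psi\rangle$ is within $1$ of its maximum on a ball of radius of order $1/T$. Thus
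\[
 \|\re^{\theta Q_T}\|\le cT^{2d-2}\int\re^{\theta\langle\psi,Q_T\psi\rangle}\rd\psi,\qquad T\ge1,
\]
where $\rd\psi$ is the uniform measure and $c$ does not depend on $T$.

The uniform measure is invariant, and under it $\langle\psi,X(0)\psi\rangle$ has zero mean and covariance $I/(d+1)$. Therefore $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=\sigma^2/(d+1)$. Positivity for $\theta\ne0$ follows from convexity.

Finally, start the system in a state $\psi$ and tilt the Wiener measure by $\re^{\theta\langle\psi,Q_T\psi\rangle}$ with $\theta>0$. Since derivatives of convex functions converge where the limit is differentiable, the average cost tends to $\Lambda'(\theta)>0$. The entropy rate tends to $\theta\Lambda'(\theta)-\Lambda(\theta)$, which is less than $K$ for small $\theta$.
\end{proof}

For $d=2$, condition (\ref{C1}) forces $\Phi=0$, so Theorem~\ref{th:class} covers all two-level systems in our class. Noncommuting noise requires $d\ge3$.

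\section{Entropy bounds on short time intervals}
\label{sec:ent}

We treat two kinds of perturbed states together. For the states in (\ref{worst}), the drifts of all components of the noise can be bounded. For the states created by high powers of $Q_T$, we have no bound on the drifts of the noncommuting components, and we use only observables in whose differentials these components do not appear. Accordingly, let
\[
 \fb:=\{0\},\qquad\text{or}\qquad \fb:=\fa\ \text{ with (\ref{C3}) assumed},
\]
and put $\cK:=\{k:c_k\notin\fb\}$.

For an exponential (\ref{exp}), let $C$ be the linear map on $\fl$ with $C(c_k)=C_k$. A \emph{coefficient} is a family $f_{t,s}=\nu^*U_{t,s}\nu'$, where $\nu,\nu'$ are constant vectors and $U$ is an exponential for which the matrices $C(a)$, $a\in\fb$, commute. Given a real linear functional $\mu$ on $\fb$, we say that $f$ has \emph{left weight} $\mu$ if it has such a representation with $\nu^*C(a)=i\mu(a)\nu^*$ for all $a\in\fb$. \emph{Right weight} $\mu$ is defined by $C(a)\nu'=i\mu(a)\nu'$. For example, both weights of
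\begin{equation}
\label{y}
 y^\mu_{t,s}:=\exp\Big(i\sum_{k\notin\cK}\mu(c_k)(w_k(t)-w_k(s))\Big)
\end{equation}
are equal to $\mu$.

The coefficients form a $*$-algebra $\cR$, which contains the entries of $E$. It is spanned by the subspaces $\cR_\mu$ of left weight $\mu$. Weights add under multiplication and change sign under the adjoint. The initial value $f_0$ is a scalar, and we denote by $\cI$ the span of all $f\in\bigcup_\mu\cR_\mu$ with $f_0=0$. This is a $*$-ideal of $\cR$. By (\ref{exp}), each $f\in\cR_0$ satisfies
\begin{equation}
\label{mart}
 m_h(f):=f_h-f_0-\int_0^hf^{(0)}_t\rd t=\sum_{k\in\cK}\int_0^hf_t^{(k)}\rd w_k(t)
\end{equation}
with some $f^{(0)},f^{(k)}\in\cR$.

\begin{definition}
\label{def:reg}
Let $\omega_T$ be normal states of $\cN$, indexed by a sequence $T\to\infty$, and put
\[
 \bar\omega_T:=\frac1T\int_0^T\omega_T\circ\alpha_s\,\rd s .
\]
The sequence is \emph{$\fb$-regular} if the following estimates hold for each coefficient $f$ as $h\to0+$, uniformly in $T$ and in contractions $F^-\in\cN_{\le0}$, $F^+\in\cN_{\ge h}$:
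\begin{align}
\label{R1}
 \bar\omega_T(F^-(f_h-f_0))&=O(h)&&\text{if $f$ has left weight $0$;}\tag{R1}\\
\label{R2}
 \bar\omega_T(F^+(f_h-f_0))&=O(h)&&\text{if $f$ has right weight $0$;}\tag{R2}\\
\label{R3}
 \bar\omega_T(F^-m_h(f))&=o(h)&&\text{if $f\in\cR_0$ and $f^{(k)}\in\cI$ for all $k\in\cK$.}\tag{R3}
\end{align}
\end{definition}

If $f\in\cR_\mu$, then $f^\dagger f\in\cR_0$. Hence (\ref{R1}) and the Cauchy--Schwarz inequality give
\begin{equation}
\label{R4}
 \bar\omega_T(|f_h|^2)=O(h),\qquad
 \bar\omega_T\Big(\Big|\int_0^hf_t\rd t\Big|^2\Big)=O(h^3),\qquad f\in\cI,\tag{R4}
\end{equation}
where $|F|^2:=F^\dagger F$.

\begin{theorem}
\label{th:reg}
Suppose (\ref{C1}) holds.
\begin{itemize}
\item[(a)] If $\bD(\omega_T\|\ups)\le KT$ for a constant $K$, then the sequence $\omega_T$ is $\{0\}$-regular.
\item[(b)] Suppose (\ref{C3}) holds, $N:=\lceil T\rceil$, and $\bE Q_T^{2N}\ge(\eps T)^{2N}$ for some $\eps>0$ along a sequence $T\to\infty$. Then the following sequence of states is $\fa$-regular:
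\begin{equation}
\label{tilt}
 \omega_T(F):=\frac{\bE(Q_T^NFQ_T^N)}{\bE Q_T^{2N}},\qquad F\in\cN .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We use the following properties of relative entropy \cite[Chapter~5]{OP}. It decreases under restriction to a subalgebra, and $\omega\le c\rho$ implies $\bD(\omega\|\rho)\le\ln c$. On a tensor product,
\[
 \bD(\omega\|\rho_1\otimes\rho_2)=\bD(\omega_1\|\rho_1)+\bD(\omega\|\omega_1\otimes\rho_2),
\]
where $\omega_1$ is the first marginal. Also, $\omega(Z)\le\bD(\omega\|\rho)+\ln\rho(\re^Z)$ for self-adjoint $Z$, by restriction to the algebra of $Z$ and the classical entropy inequality.

Let $\rho$ be a reference state with $\bD(\omega_T\|\rho)\le KT$, and let $D(s)$ be the relative entropy of the restrictions to $\cN_{\le s}$. This function is nondecreasing, with values in $[0,KT]$, so that
\begin{equation}
\label{Davg}
 \frac1T\int_0^T(D(s+h)-D(s))\rd s\le Kh .
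\end{equation}
Suppose that $\mathcal B\subset\cN_{[s,t]}$ is a subalgebra and that $\rho$ is a product state on $\cN_{\le s}\otimes\mathcal B$ with second marginal $\ups$. For self-adjoint $Z$ affiliated with this tensor product, the above properties give
\begin{equation}
\label{ent}
 \omega_T(Z)\le D(t)-D(s)+\ln\big((\omega_T|_{\cN_{\le s}}\otimes\ups)(\re^Z)\big).
\end{equation}
By taking real and imaginary parts, we may assume below that $f\in\cR_0$, the coefficients in (\ref{mart}) and $F^-$ are self-adjoint.

\emph{Part (a).} Take $\rho=\ups$ and $\mathcal B=\cN_{[s,s+h]}$. The operator $m_h(f)$ has zero vacuum mean and is bounded uniformly in $h\le1$. Apply (\ref{ent}) to $Z=\pm\lambda\alpha_s(F^-m_h(f))$ with $\lambda>0$, use $\re^x\le1+x+x^2\re^{|x|}$, and average over $s$. This yields
\[
 |\bar\omega_T(F^-m_h(f))|\le\frac{Kh}\lambda+c(\lambda)\,\ups(m_h(f)^2),
\]
with $c(\lambda)$ independent of $h$, $T$ and $F^-$. By the Ito isometry,
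\[
 \ups(m_h(f)^2)\le2\sum_k\int_0^h\ups\big((f^{(k)}_t)^2\big)\rd t=O(h),
\]
which gives (\ref{R1}). If all $f^{(k)}\in\cI$, the integrands are smooth functions of $t$ which vanish at $0$, and the bound is $O(h^2)$. Letting $h\to0$ and then $\lambda\to\infty$ gives (\ref{R3}).

\emph{Part (b).} Define unital completely positive maps of $\cN$ by
\[
 \Gamma_t(F):=\frac1n\sum_{j,l}(E_t)_{jl}F(E_t)_{jl},\qquad
 \Gamma:=\frac1T\int_0^T\Gamma_t\rd t,
\]
and put $\rho:=\ups\circ\Gamma^N$. Since $Q_T=\int_0^T\sum_{j,l}u_j(E_t)_{jl}X_l(0)\rd t$, the Cauchy--Schwarz inequality gives $Q_TFQ_T\le\gamma T^2\Gamma(F)$ for positive $F\in\cN$, where $\gamma:=n^3d|u|^2$. By iteration,
\begin{equation}
\label{dom}
 \omega_T\le(\gamma/\eps^2)^N\rho ,
\end{equation}
so that $\bD(\omega_T\|\rho)\le KT$ with $K$ independent of $T\ge1$.

For $0\le s\le t$, substitute $E_t=E_{t,s}E_s$ into $\Gamma_t(F)$. By (\ref{orth}), the factor $E_{t,s}$ cancels if $F\in\cN_{\le s}$, and the factor $E_s$ cancels if $F\in\cN_{\ge s}$. It follows that $\Gamma$ preserves both $\cN_{\le s}$ and $\cN_{\ge s}$, for every $s$. It also commutes with multiplication by bounded functions of the increments of $w_k$, $k\in\cK$, because these are central in $\cN$. Consequently:
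\begin{equation}
\label{indep}
 \parbox{0.82\textwidth}{under $\rho$, the increments of $(w_k)_{k\in\cK}$ in $[s,t]$ have the standard Wiener law, are independent of $\cN_{\le s}$, and are independent of $\cN_{\ge t}$.}
\end{equation}
In particular, (\ref{ent}) gives, for self-adjoint $F\in\cN_{\le s}$, $k\in\cK$ and $\lambda>0$,
\begin{equation}
\label{step}
 \lambda\,|\omega_T(F(w_k(t)-w_k(s)))|\le D(t)-D(s)+\ln\omega_T\big(\re^{\lambda^2(t-s)F^2/2}\big).
\end{equation}

We apply this to each term of a Riemann--Ito sum $Y'$ for the bounded operator $Y:=\alpha_s(F^-m_h(f))$. To pass to the limit, note that $\omega_T$ is a finite mixture of vector states on the system-field space, and let $\phi$ be one of these vectors. By (\ref{indep}), the terms of $Y'$ are orthogonal under $\rho$. Together with (\ref{dom}), this bounds $\|Y'\phi\|$ independently of the partition, for fixed $T$. The operators $Y'$ are symmetric and converge to $Y$ on the exponential domain as the mesh tends to zero. Hence $Y'\phi\to Y\phi$ weakly, and $\omega_T(Y')\to\omega_T(Y)$.

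Summing (\ref{step}), passing to the limit and using (\ref{Davg}), we obtain
\[
 |\bar\omega_T(F^-m_h(f))|\le\frac{r_0Kh}\lambda
 +\frac\lambda2\sum_{k\in\cK}\int_0^h\bar\omega_T\big((f_t^{(k)})^2\big)\rd t .
\]
With $\lambda=1$, this gives (\ref{R1}), and hence (\ref{R4}). If all $f^{(k)}\in\cI$, the integrals are $O(h^2)$ by (\ref{R4}), and $\lambda=h^{-1/2}$ gives (\ref{R3}).

\emph{The estimate (\ref{R2}).} Reflect the time axis, sending the increments of $W$ over $[s,t]$ to those over $[-t,-s]$. This preserves the vacuum. By the Picard expansion of (\ref{exp}), it takes $U_{t,s}^\rT$ to the exponential over $[-t,-s]$ with the matrices $C_k^\rT$. It therefore exchanges left and right weights. The properties of the reference states used above, namely the factorisation of $\ups$ and the relations (\ref{dom}), (\ref{indep}), are invariant under the reflection. Hence, in both parts, the proof of (\ref{R1}) also gives (\ref{R2}).
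\end{proof}

\section{Time averages in regular states}
\label{sec:avg}

The noncommutativity of the noise enters in the following theorem.

\begin{theorem}
\label{th:avg}
Suppose (\ref{C1}), (\ref{C2}) hold and $\Phi\ne0$. Let $\omega_T$ be a $\fb$-regular sequence, where either $\fb=\{0\}$, or $\fb=\fa$ and (\ref{C3}) holds. Then $\omega_T(q_T^\rT q_T)=o(T^2)$.
\end{theorem}

\begin{proof}
Suppose, to the contrary, that $\omega_T(q_T^\rT q_T)\ge\eps^2T^2$ along a subsequence, with $\eps>0$.

\medskip
\emph{Step 1: past and future averages.}
Let $\omega$ be a weak-$*$ cluster point of $\bar\omega_T$, along this subsequence, on the norm closure of $\bigcup_L\cN_{[-L,L]}$. Since $\|\bar\omega_T\circ\alpha_t-\bar\omega_T\|\le2|t|/T$, the state $\omega$ is shift invariant and
\begin{equation}
\label{stat}
 \omega\Big(\int_0^h\alpha_t(F)\rd t\Big)=h\,\omega(F),\qquad F\in\cN_{[-L,L]} .
\end{equation}
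We work in its GNS representation on a Hilbert space $\cH$ with cyclic vector $\zeta$. The shifts are implemented by unitary operators $S_t$ which fix $\zeta$. This representation need not be normal on $\cN_{[-L,L]}$, so time integrals are always formed in $\cN$ before being represented. The estimates (\ref{R1})--(\ref{R4}) pass to $\omega$. By the Kaplansky density theorem, they remain valid for $F^\pm$ in the weak closures of the represented past and future algebras.

For positive integers $\ell$, consider the vectors of self-adjoint operators
\[
 z_\ell^-:=\frac1\ell\int_{-\ell}^0E_{0,t}u\,\rd t,\qquad
 z_\ell^+:=\frac1\ell\int_0^\ell E_t^\rT u\,\rd t .
\]
As operators from $\cH$ to $\cH^n$, they have norms at most $|u|$. For $t\ge0$,
\begin{equation}
\label{cov}
 \alpha_t(z_\ell^\pm)=E_tz_\ell^\pm+O(t/\ell)
\end{equation}
in norm. Moreover, $q_T=\int_0^TE_s^\rT\alpha_s(z_\ell^+)\rd s+O(\ell)$. Since $E_s^\rT$ is unitary, our assumption and the Cauchy--Schwarz inequality give $\|z_\ell^+\zeta\|\ge\eps$ for every $\ell$.

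The operator $\mathcal S:=E_1^\rT S_1$ is unitary on $\cH^n$, and
\[
 z_\ell^+\zeta=\frac1\ell\sum_{j=0}^{\ell-1}\mathcal S^jq_1\zeta,\qquad
 z_\ell^-\zeta=\frac1\ell\sum_{j=1}^{\ell}\mathcal S^{-j}q_1\zeta .
\]
By von Neumann's ergodic theorem, both sequences converge in norm to the same vector $\eta$, the projection of $q_1\zeta$ onto the fixed space of $\mathcal S$. We have $\|\eta\|\ge\eps$.

Let $z$ and $z'$ be weak operator cluster points of $z_\ell^-$ and $z_\ell^+$. Their entries belong to the weak closures of the past and future algebras, respectively. Hence the entries of $z$ commute with those of $z'$ and of $E_t$ for $t\ge0$. By (\ref{cov}),
\begin{equation}
\label{mirror}
 z\zeta=z'\zeta=\eta,\qquad S_tzS_t^\dagger=E_tz,\qquad S_tz'S_t^\dagger=E_tz' .
\end{equation}
Finally, (\ref{stat}) and (\ref{cov}) give
\begin{equation}
\label{nonzero}
 0<\|\eta\|^2=\langle q_1\zeta,\eta\rangle
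 =\lim_{\ell\to\infty}\omega\Big(\int_0^1u^\rT E_tz_\ell^+\rd t\Big)
 =\langle\zeta,u^\rT z\,\zeta\rangle .
\end{equation}

\medskip
\emph{Step 2: a trace and a classical random vector.}
For a polynomial $p$ in noncommuting self-adjoint variables $Z=(Z_j)_{1\le j\le n}$, let $\|p\|$ be the supremum of the norms of $p(Z)$ over all operator tuples with $Z^\rT Z\le|u|^2$. Let $\mathcal U$ be the resulting $C^*$-algebra. The norm is invariant under $p\mapsto p\circ g$, where $(p\circ g)(Z):=p(gZ)$ and $g\in G$. By transposition of operators, it is also invariant under the reversal $p\mapsto p^{\rm op}$ of all monomials. From (\ref{mirror}) and induction on the degree,
\begin{equation}
\label{op}
 p(z)\zeta=p^{\rm op}(z')\zeta=\lim_{\ell\to\infty}p(z_\ell^-)\zeta .
\end{equation}

Let $\cM$ be the von Neumann algebra generated by the entries of $z$, and put $\tau(F):=\langle\zeta,F\zeta\rangle$ for $F\in\cM$. Then
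\[
 \tau(z_jF)=\langle\zeta,z_j'F\zeta\rangle=\langle\zeta,Fz_j'\zeta\rangle=\tau(Fz_j),
\]
so $\tau$ is a trace. We also write $\tau(p):=\tau(p(z))$ for $p\in\mathcal U$. The support of $\tau$ is a central projection. On this support, let $x_j$ be the trace-preserving conditional expectation of $z_j$ onto the centre of $\cM$ \cite[Chapter~V]{T}. Thus $x=(x_j)$ is a classical random vector in $\mR^n$, whose law we denote by $\kappa$. By (\ref{nonzero}), $\tau(x)=\tau(z)\ne0$, and hence
\begin{equation}
\label{kappa}
 \kappa(\{0\})<1 .
\end{equation}

Put $\Delta:=z-z'$ and $\cH_\Delta:=\bigcap_j\ker\Delta_j$. This subspace contains $\zeta$ and is invariant under the centre of $\cM$. It is also invariant under $S_t$, $t\ge0$, because $S_t\Delta S_t^\dagger=E_t\Delta$ and $E_t$ is unitary.

For $F\in\cM$, we have $\Delta_jF\zeta=[z_j,F]\zeta$. Thus $\cH_\Delta\cap\overline{\cM\zeta}$ is the space of central vectors of $L^2(\cM,\tau)$, and $x_j\zeta$ is the projection of $z_j\zeta$ onto $\cH_\Delta$. Define
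\[
 \pi_k:=\exp\Big(-k\sum_j\mathrm{ad}_{Z_j}^2\Big)Z\in\mathcal U^n,\qquad k=1,2,\ldots
\]
These exponentials of double commutators are unital completely positive maps, so the $\pi_k$ are uniformly bounded. They satisfy $\pi_k(gZ)=g\pi_k(Z)$ for $g\in G$, as do the partial sums of their power series. Since $\pi_k(z)\zeta=\re^{-k\Delta^\rT\Delta}z\zeta\to x\zeta$, it follows from (\ref{op}) that
\begin{equation}
\label{approx}
 \pi_k(z)\to x\quad\text{strongly on }\overline{\cM\zeta}.
\end{equation}

Let $\mT$ be the torus obtained as the closure of $\{\re^{B(a)}:a\in\fb\}$. We say that a polynomial $p$ has weight $\mu$ if $p\circ\re^{B(a)}=\re^{i\mu(a)}p$ for all $a\in\fb$. For such a polynomial, expansion in monomials $p_j$ gives a finite sum
\begin{equation}
\label{expand}
 (y_t^\mu)^\dagger p(E_tz)-p(z)=\sum_jf_{j,t}\,p_j(z),\qquad f_j\in\cR_0,\quad f_{j,0}=0 .
\end{equation}
The operators $p_j(z)$ commute with $f_{j,t}$. Hence (\ref{R4}) and (\ref{mirror}) imply
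\begin{equation}
\label{frame}
 \|S_hp(z)\zeta-y_h^\mu p(z)\zeta\|\to0,\qquad h\to0+ .
\end{equation}

\medskip
\emph{Step 3: the vector $x$ lies on an algebraic set.}
If $\fb=\fa$, the commuting antisymmetric matrices $B(a)$, $a\in\fa$, are not all zero. Choose $\nu\in\mC^n\setminus\{0\}$ and $\mu\ne0$ with $\nu^*B(a)=i\mu(a)\nu^*$ for all $a\in\fa$, and put $\chi(Z):=\nu^*Z$ and $y:=y^\mu$. If $\fb=\{0\}$, put $\chi:=1$ and $y_t:=\re^{i(w_r(t)-w_r(0))}$. In both cases, $\xi:=\chi(x)\zeta$ belongs to $\cH_\Delta$, and
\begin{equation}
\label{xi}
 y_h^\dagger S_h\xi\to\xi,\qquad h\to0+ .
\end{equation}
In the first case, this follows from (\ref{frame}), since (\ref{approx}) makes $\xi$ a limit of vectors $p(z)\zeta$ with $p$ of weight $\mu$. In the second case, it follows from (\ref{R4}) applied to $y-1$.

Write $y_t=\exp(i\sum_{j>r_0}\lambda_j(w_j(t)-w_j(0)))$, where the $\lambda_j$ are not all zero. By the quantum Ito formula, $\widetilde E_t:=y_t^\dagger E_ty_t$ satisfies the equation for $E_t$ with $A$ replaced by $A+B(a_*)$, where
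\[
 a_*:=2\sum_{j,k>r_0}\lambda_j\varphi_{jk}c_k\in\fa\setminus\{0\}.
\]
The noise terms cancel in the differential of $\widetilde E_t^\rT E_t$, so that, in norm,
\[
 I-\widetilde E_h^\rT E_h=\int_0^h\widetilde E_t^\rT B(a_*)E_t\rd t
 =\int_0^hE_t^\rT B(a_*)E_t\rd t+O(h^2).
\]
Since $B(a_*)$ commutes with $B(\fb)$, the entries of $E_t^\rT B(a_*)E_t-B(a_*)$ have left weight $0$ and belong to $\cI$.

The operator $y_h$ commutes with $z$ and with $S_hz'S_h^\dagger=E_hz'$. Hence $y_h^\dagger z'y_h=\widetilde E_h^\rT E_hz'$. Using $z'\xi=z\xi=z\chi(x)\zeta$ and (\ref{R4}), we obtain
\begin{equation}
\label{kick}
 y_h^\dagger\Delta y_h\xi=(I-\widetilde E_h^\rT E_h)z\xi=hB(a_*)z\xi+O(h^{3/2}).
\end{equation}
Let $F:=(B(a_*)x)_j$. This operator is central in $\cM$, so it commutes with $y_h$, and $FS_h\xi\in\cH_\Delta$. Therefore
\[
 0=\langle FS_h\xi,\Delta_jy_h\xi\rangle=\langle Fy_h^\dagger S_h\xi,\;y_h^\dagger\Delta_jy_h\xi\rangle .
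\]
Divide by $h$ and let $h\to0+$. By (\ref{xi}) and (\ref{kick}),
\[
 0=\langle F\xi,(B(a_*)z)_j\xi\rangle=\tau(|\chi(x)|^2F^2).
\]
Since $j$ is arbitrary,
\begin{equation}
\label{variety}
 \kappa(\cV)=1,\qquad \cV:=\{v\in\mR^n:P(v)=0\},\qquad P(Z):=\chi(Z)B(a_*)Z .
\end{equation}

The set $\cV$ is $\mT$-invariant. For $v\ne0$, the orbit $Gv$ spans $\mR^n$, so neither $\chi(gv)$ nor $B(a_*)gv$ vanishes identically in $g$. Both are real analytic on the connected group $G$. Hence
\begin{equation}
\label{null}
 \{g\in G:gv\in\cV\}\ \text{has Haar measure zero for every }v\ne0 .
\end{equation}

\medskip
\emph{Step 4: a bound for infinitesimal rotations.}
Put $\partial_vp:=\frac{\rd}{\rd s}(p\circ\re^{sB(v)})|_{s=0}$, extended complex linearly in $v$. We claim that, for every $\mu$ and $v\in\fl$, there is a constant $c$ such that
\begin{equation}
\label{fisher}
 |\tau(\partial_vp)|\le c\|p\|\qquad\text{for all polynomials $p$ of weight $\mu$.}
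\end{equation}
The constant does not depend on the degree of $p$. For $v\in\fb$, the claim is immediate, since $\partial_vp=i\mu(v)p$. It remains to consider $v=c_k$ with $k\in\cK$.

Let $U$ be the exponential of order $2$ with
\[
 C_k=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
 C(a)=\begin{bmatrix}0&0\\0&i\mu(a)\end{bmatrix}\quad(a\in\fb),
\]
and with $C_l=0$ for $l=0$ and $l\in\cK\setminus\{k\}$. Its entry $e:=U_{12}$ has left weight $0$, right weight $\mu$ and initial value $0$. In (\ref{mart}), we have $e^{(l)}=\delta_{kl}U_{22}$ for $l\in\cK$, and $U_{22}-y^\mu\in\cI$.

By (\ref{R1}), $|\langle\zeta,e_hp(z)\zeta\rangle|\le ch\|p\|$. The coefficient $e(y^\mu)^\dagger$ has right weight $0$. By (\ref{mirror}) and (\ref{op}),
\[
 p(E_hz)\zeta=S_hp^{\rm op}(z')S_h^\dagger\zeta,
\]
where the operator on the right belongs to the future of time $h$. Hence (\ref{R2}) gives $|\langle\zeta,e_h(y_h^\mu)^\dagger p(E_hz)\zeta\rangle|\le ch\|p\|$. In both estimates, $c$ is independent of $p$. Subtracting them and using (\ref{expand}), we get
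\begin{equation}
\label{diff}
 \Big|\sum_j\langle\zeta,p_j(z)\,e_hf_{j,h}\,\zeta\rangle\Big|\le2ch\|p\| .
\end{equation}

We now evaluate the sum for fixed $p$ as $h\to0+$. The noise coefficients of $ef_j\in\cR_0$ are $e^{(l)}f_j+ef_j^{(l)}$, and they belong to $\cI$. Modulo $\cI$, the drift of $ef_j$ reduces to its Ito correction, and hence to
\[
 \sum_{l\in\cK}(\delta_{kl}+i\varphi_{kl})\,y^\mu f_j^{(l)} .
\]
Differentiation of (\ref{expand}) shows that $\sum_jy_t^\mu f_{j,t}^{(l)}p_j(z)=(\partial_{c_l}p)(E_tz)$ for $l\in\cK$. Put $\hat c:=c_k+i\sum_{l\in\cK}\varphi_{kl}c_l$. By (\ref{R3}) and (\ref{R4}), the sum in (\ref{diff}) equals
\[
 \Big\langle\zeta,\int_0^h(\partial_{\hat c}p)(E_tz)\rd t\;\zeta\Big\rangle+o(h)
 =h\,\tau(\partial_{\hat c}p)+o(h).
\]
Here the integral is applied to the coefficients of the monomials in $z$. The last equality follows by replacing $z$ with $z_\ell^-$, applying (\ref{cov}) and (\ref{stat}), and letting $\ell\to\infty$ by (\ref{op}).

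Thus $|\tau(\partial_{\hat c}p)|\le2c\|p\|$. If $\fb=\fa$, then $\hat c=c_k$. If $\fb=\{0\}$, all polynomials have weight $0$, and applying the bound to $p^\dagger$ gives it for the complex conjugate of $\hat c$. It therefore holds for the real part $c_k$. This proves (\ref{fisher}).

\medskip
\emph{Step 5: the contradiction.}
Let $\tau_0(p):=\int_\mT\tau(p\circ g')\rd g'$ be the average over the normalised Haar measure of the torus. The space $\fl$ is $\mT$-invariant, by (\ref{C3}) when $\fb=\fa$. Its complexification thus has a basis of vectors $v$ for which $B(a)v=i\mu(a)v$, $a\in\fb$, with some $\mu=\mu_v$. For such a vector, $\partial_v$ lowers weights by $\mu$. Therefore $\tau_0(\partial_vp)=\tau(\partial_vp_\mu)$, where $p_\mu$ is the component of $p$ of weight $\mu$, and $\|p_\mu\|\le\|p\|$. By (\ref{fisher}), there is a constant $c'$ such that
\[
 |\tau_0(\partial_vp)|\le c'|v|\,\|p\|
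\]
for all $v\in\fl$ and all polynomials $p$.

Put $\varrho(g):=\sup_{\|p\|\le1}|\tau_0(p\circ g)-\tau_0(p)|$. This function is subadditive on $G$, and $\varrho(\re^{B(v)})\le c'|v|$ for $v\in\fl$. By (\ref{C2}) and the Chow--Rashevskii theorem, for every $\delta>0$ the products $\re^{B(v_1)}\cdots\re^{B(v_j)}$ with $v_i\in\fl$ and $\sum_i|v_i|<\delta$ cover a neighbourhood of the identity. Hence $\varrho(g)\to0$ as $g\to I$.

Consider the contractions $\psi_{\lambda,k}:=\exp(-\lambda\sum_j|P_j(\pi_k)|^2)\in\mathcal U$. By (\ref{approx}), the equivariance of $\pi_k$ and dominated convergence,
\[
 \Psi(g):=\int_\mT\kappa\{v:gg'v\in\cV\}\,\rd g'
 =\lim_{\lambda\to\infty}\lim_{k\to\infty}\tau_0(\psi_{\lambda,k}\circ g).
\]
By (\ref{variety}), $\Psi(I)=1$, and so $\Psi(g)\ge1-\varrho(g)$. On the other hand, (\ref{null}) and Fubini's theorem give $\Psi(g)=\kappa(\{0\})$ for almost all $g$. Letting such $g$ tend to $I$ yields $\kappa(\{0\})=1$, which contradicts (\ref{kappa}).
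\end{proof}

\section{Risk-neutral growth rates and robustness}
\label{sec:main}

We can now compute the QEF rate.

\begin{theorem}
\label{th:main}
Suppose the system (\ref{dX}) satisfies (\ref{C1})--(\ref{C3}) and $\Phi\ne0$. (In particular, this holds if $b=0$, $\rank M=n$ and $\rank\Phi=2$.) Let the input be in the vacuum state. Then, for every Hamiltonian, every initial system state and every $u\in\mR^n$,
\begin{equation}
\label{super}
 \lim_{T\to\infty}\frac1T\ln\bP(|Q_T|\ge\delta T)=-\infty\quad(\delta>0),
 \qquad
 \lim_{T\to\infty}\frac1T\ln\bE\re^{\theta Q_T}=0\quad(\theta\in\mR).
\end{equation}
Consequently, for every real symmetric matrix $R$ and every $\theta\in\mR$,
\begin{equation}
\label{rate}
 \lim_{T\to\infty}\frac1T\ln\bE\exp\Big(\theta\int_0^TX(t)^\rT RX(t)\rd t\Big)=\theta\Tr R .
\end{equation}
\end{theorem}

\begin{proof}
Put $N:=\lceil T\rceil$ and $\eps_T:=T^{-1}(\bE Q_T^{2N})^{1/(2N)}$. Suppose that $\eps_T\ge\eps>0$ along a sequence $T\to\infty$. By Theorem~\ref{th:reg}(b), the states (\ref{tilt}) form an $\fa$-regular sequence. By (\ref{Qq}) and Jensen's inequality,
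\[
 nd\,\omega_T(q_T^\rT q_T)\ge\frac{\bE Q_T^{2N+2}}{\bE Q_T^{2N}}\ge(\bE Q_T^{2N})^{1/N}\ge\eps^2T^2 .
\]
This contradicts Theorem~\ref{th:avg}, and hence $\eps_T\to0$. Markov's inequality gives
\[
 \bP(|Q_T|\ge\delta T)\le(\eps_T/\delta)^{2N},
\]
which proves the first limit in (\ref{super}). Since $\|Q_T\|=O(T)$, this event contributes $o(1)$ to $\bE\re^{\theta Q_T}$. Therefore
\[
 (1-o(1))\re^{-|\theta|\delta T}\le\bE\re^{\theta Q_T}\le\re^{|\theta|\delta T}+o(1).
\]
As $\delta>0$ is arbitrary, the second limit follows. It implies (\ref{rate}), because $X^\rT RX=\Tr R+u^\rT X$ for some $u$.
\end{proof}

The robustness counterpart holds without (\ref{C3}) and gives a necessary and sufficient condition.

\begin{theorem}
\label{th:robust}
Suppose (\ref{C1}), (\ref{C2}) hold, $u\ne0$ and $0<K<\infty$. Then the worst-case deviation (\ref{worst}) satisfies $\lim_{T\to\infty}\mathcal E_T(K)=0$ if and only if $\Phi\ne0$.
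\end{theorem}

\begin{proof}
The case $\Phi=0$ is covered by Theorem~\ref{th:class}. Let $\Phi\ne0$, and take any sequence of states $\omega_T$ admissible in (\ref{worst}), with $T\to\infty$. Extend their noise marginals by the vacuum outside $[0,T]$, which does not change the relative entropy. By Theorem~\ref{th:reg}(a), the extended marginals form a $\{0\}$-regular sequence. Now (\ref{Qq}) and Theorem~\ref{th:avg} give
\[
 |\omega_T(Q_T)|^2\le nd\,\omega_T(q_T^\rT q_T)=o(T^2). \qedhere
\]
\end{proof}

\section{Example: a three-level system}
\label{sec:ex}

Let $d=3$, $n=8$ and $H=0$, and choose the basis so that $X_1(0)$ and $X_2(0)$ are diagonal. Take $m=16$, so that $W_9$ is the quadrature conjugate to $W_1$. For $|\eps|\le1$, define the coupling by
\[
 V_k=W_k\quad(1\le k\le8,\ k\ne2),\qquad V_2=\sqrt{1-\eps^2}\,W_2+\eps W_9 .
\]
Then $\Sigma=I_8$, $\Phi_{12}=-\Phi_{21}=\eps$, and the other entries of $\Phi$ vanish. Conditions (\ref{C1})--(\ref{C3}) hold, and (\ref{gen}) becomes
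\[
 \cG(\xi)=3(\Tr\xi)I_3-9\xi+i\eps(X_1\xi X_2-X_2\xi X_1).
\]
On diagonal matrices, the last term vanishes, and $\cG$ is the generator of the three-state Markov chain with all jump rates equal to $3$.

Let $u\ne0$ be such that $u^\rT X(0)$ is diagonal. All time-ordered multi-point moments of $u^\rT X$, which are the moments computed by the recurrences of \cite{VP}, then coincide with those of this chain and do not depend on $\eps$. In particular, the variance rate (\ref{var}) is $\sigma^2=\frac29|u|^2$ for every $\eps$. Nevertheless, Theorems~\ref{th:class} and \ref{th:main} give
\[
 \lim_{T\to\infty}\frac1T\ln\bE\re^{\theta Q_T}=
 \begin{cases}
 \frac1{36}|u|^2\theta^2+O(\theta^3)&\text{if }\eps=0,\\[1mm]
 0\quad\text{for all }\theta\in\mR&\text{if }\eps\ne0 .
 \end{cases}
\]
Thus the QEF rate is not determined by the time-ordered moments of the cost process. It is also discontinuous in the coupling matrix, although $A+A^\rT=-18I_8$ throughout the family.

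\section{Conclusion}
\label{sec:conc}

For unital finite-level systems whose coupling operators generate $su(d)$, the matrix $M^\rT JM$ decides whether a disturbance of finite entropy rate can change a long-run average cost. When this matrix vanishes, such disturbances exist and the QEF rate is a Feynman--Kac eigenvalue. When it does not vanish, they do not exist. If (\ref{C3}) holds in addition, the QEF rate is risk-neutral for every real risk parameter and the average cost has superexponentially small tails. For this class, the infinite-horizon QEF rate carries no information beyond the mean, so a risk-sensitive design based on the QEF has to use finite horizons or another normalisation.

Two questions remain open. The proof uses compactness and does not give the true speed of concentration. It also does not settle the QEF rate without (\ref{C3}), because it provides no bound on the drift of the noncommuting noises in the states (\ref{tilt}).

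\begin{thebibliography}{99}

\bibitem{B} J.-M. Bony, Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es, \emph{Ann. Inst. Fourier} 19 (1969), 277--304.

\bibitem{CGJ} F. Carollo, J. P. Garrahan and R. L. Jack, Large deviations at level 2.5 for Markovian open quantum systems: quantum jumps and quantum state diffusion, arXiv:2101.04138.

\bibitem{EMPUJ} L. A. Duffaut Espinosa, Z. Miao, I. R. Petersen, V. Ugrinovskii and M. R. James, Physical realizability and preservation of commutation and anticommutation relations for $n$-level quantum systems, \emph{SIAM J. Control Optim.} 54 (2016), 632--661.

\bibitem{F} H. F\"ollmer, An entropy approach to the time reversal of diffusion processes, in \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69, Springer, 1985, 156--163.

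\bibitem{FFS} U. Franz, A. Freslon and A. Skalski, Connectedness and Gaussian parts for compact quantum groups, arXiv:2203.08030.

\bibitem{H} L. H\"ormander, Hypoelliptic second order differential equations, \emph{Acta Math.} 119 (1967), 147--171.

\bibitem{HG} M. van Horssen and M. Gu\c{t}\u{a}, Sanov and central limit theorems for output statistics of quantum Markov chains, arXiv:1407.5082.

\bibitem{HP} R. L. Hudson and K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, \emph{Comm. Math. Phys.} 93 (1984), 301--323.

\bibitem{J73} D. H. Jacobson, Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games, \emph{IEEE Trans. Automat. Control} 18 (1973), 124--131.

\bibitem{J04} M. R. James, Risk-sensitive optimal control of quantum systems, \emph{Phys. Rev. A} 69 (2004), 032108.

\bibitem{KM} B. K\"ummerer and H. Maassen, The essentially commutative dilations of dynamical semigroups on $M_n$, \emph{Comm. Math. Phys.} 109 (1987), 1--22.

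\bibitem{L} M. Levin, Constraints on order and disorder parameters in quantum spin chains, \emph{Comm. Math. Phys.} 378 (2020), 1081--1106.

\bibitem{O} Y. Ogata, Large deviations in quantum spin chains, \emph{Comm. Math. Phys.} 296 (2010), 35--68.

\bibitem{OP} M. Ohya and D. Petz, \emph{Quantum Entropy and Its Use}, Springer, 1993.

\bibitem{P} K. R. Parthasarathy, \emph{An Introduction to Quantum Stochastic Calculus}, Birkh\"auser, 1992.

\bibitem{PJD} I. R. Petersen, M. R. James and P. Dupuis, Minimax optimal control of stochastic uncertain systems with relative entropy constraints, \emph{IEEE Trans. Automat. Control} 45 (2000), 398--412.

\bibitem{T} M. Takesaki, \emph{Theory of Operator Algebras I}, Springer, 1979.

\bibitem{VP} I. G. Vladimirov and I. R. Petersen, Moment dynamics and observer design for a class of quasilinear quantum stochastic systems, arXiv preprint, December 2020.

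\bibitem{VPJ1} I. G. Vladimirov, I. R. Petersen and M. R. James, Multi-point Gaussian states, quadratic-exponential cost functionals, and large deviations estimates for linear quantum stochastic systems, \emph{Appl. Math. Optim.} 83 (2021), 83--137.

\bibitem{VPJ2} I. G. Vladimirov, I. R. Petersen and M. R. James, Quadratic-exponential functionals of Gaussian quantum processes, \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 24 (2021).

\end{thebibliography}

\end{document}
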